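# A Korn-type inequality for pseudomonotone operators and adaptive methods for bilevel variational inequalities under a one-sided Lipschitz or Hölder condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable variational inequalities over an arbitrary closed convex set in a real Hilbert space. On a uniform neighborhood of that set, the operator $M$ is assumed to be pseudomonotone, to be bounded on bounded sets, and to satisfy the one-sided bound $\langle Mx-My,x-y\rangle\le \ell\|x-y\|^{1+\nu}$ with $0<\nu\le1$. It may be discontinuous. We prove a dimension-free inequality of Korn type which controls the direction of $M$. From it we derive an adaptive projection and contraction method that finds a feasible point with residual at most $\varepsilon$ using $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ evaluations and projections if $\nu=1$, and $O(\varepsilon^{-2/\nu})$ if $\nu<1$. Apart from the logarithm, these are the orders known for Lipschitz and Hölder continuous operators. If $\|M\cdot\|$ is also sequentially weakly lower semicontinuous, a second method converges strongly for the bilevel problem with a strongly monotone and Lipschitz upper level, and keeps the residual rate up to one more logarithm.

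**MSC:** 47J20; 47J25; 47H05; 65K15; 90C60

**Keywords:** Bilevel variational inequality; Pseudomonotone operator; One-sided Lipschitz condition; Korn inequality; Complexity

## 1. Introduction and preliminaries

In what follows, $\mathcal H$ is a real Hilbert space and $C\subset\mathcal H$ is nonempty, closed and convex, with metric projection $P_C$ and normal cone $N_C$. Closed balls are written $B(x,\rho)$. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It satisfies $\omega(at)\le a\,\omega(t)$ for $a\ge1$.

**Definition 1.1.** Let $U\subset\mathcal H$. With $x,y$ ranging over $U$, an operator $M:U\to\mathcal H$

(i) is *$\beta$-strongly monotone*, where $\beta>0$, if $\langle Mx-My,x-y\rangle\ge\beta\|x-y\|^2$;

(ii) is *pseudomonotone* if $\langle Mx,y-x\rangle\ge0$ implies $\langle My,y-x\rangle\ge0$;

(iii) has the *two-sided modulus* $\omega$ if $\|Mx-My\|\le\omega(\|x-y\|)$;

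(iv) has the *one-sided modulus* $\omega$ if
$$\langle Mx-My,x-y\rangle\le\omega(\|x-y\|)\,\|x-y\|.\tag{1.1}$$

When (1.1) holds with $\omega(t)=\ell t$, we call $M$ *one-sided Lipschitz*. Clearly (iii) implies (iv), whereas (iv) does not even imply continuity (see Section 3). By contraposition, (ii) is equivalent to
$$\langle Mx,y-x\rangle>0\ \Longrightarrow\ \langle My,y-x\rangle>0.\tag{1.2}$$

We consider the variational inequality problem
$$\text{find }p\in C\text{ such that }\langle Mp,y-p\rangle\ge0\quad\forall y\in C,\tag{VIP}$$
whose solution set is denoted by $\Omega$. Given a second operator $F$, the bilevel problem is
$$\text{find }x^*\in\Omega\text{ such that }\langle Fx^*,p-x^*\rangle\ge0\quad\forall p\in\Omega.\tag{BVIP}$$
The accuracy of a point $y\in C$ is measured by the residual
$$\operatorname{res}(y):=\operatorname{dist}\big(0,My+N_C(y)\big).$$
If $\operatorname{res}(y)\le\varepsilon$, then $\langle My,y-z\rangle\le\varepsilon\|y-z\|$ for all $z\in C$, and $\|y-P_C(y-\lambda My)\|\le\lambda\varepsilon$ for all $\lambda>0$.

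We first recall the methods on which ours are built. The extragradient method of Korpelevich [1] uses two evaluations and two projections per iteration. Popov [2] saved one evaluation by reusing the previous one, and Censor, Gibali and Reich [3] replaced one projection by a projection onto a half-space. The projection and contraction methods of He [4] and of Solodov and Tseng [5] compute
$$y=P_C(w-\lambda Mw),\qquad c=w-y-\lambda(Mw-My),$$
and move $w$ toward the half-space $\{z:\langle c,z-y\rangle\le0\}$, which contains $\Omega$. The same cut underlies the reduced-gradient methods of Nesterov [6].

For non-Lipschitz operators, convergence can be obtained by a line search, as in Iusem and Svaiter [7] and Solodov and Svaiter [8], or by a self-adaptive step size, as in Wang, Liu and Yang [9]. The residual bounds that we know for pseudomonotone problems rest on a two-sided modulus. Dang and Lan [10] proved the bound $O(\varepsilon^{-2/\nu})$ for $\nu$-Hölder continuous operators, $0<\nu\le1$. Recent parameter-free methods for monotone problems [11,12] assume local Lipschitz continuity.

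Tan and Cho [13] treated (BVIP) with $M$ pseudomonotone and uniformly continuous on $\mathcal H$. They combined a modified subgradient extragradient step with the hybrid steepest descent method of Yamada [14], and selected the step size by the test
$$\lambda\langle Mw-My,w-y\rangle\le\mu\|w-y\|^2.\tag{1.3}$$
This test sees only the one-sided modulus. For a one-sided Lipschitz operator it accepts every $\lambda\le\mu/\ell$, however irregular $M$ is.

A long step, however, does not by itself give a deep cut, because (1.3) does not bound $\|c\|$ by a multiple of $\|w-y\|$. The upper estimate in [13, Lemma 2.7] fails, for instance, for large skew-symmetric linear maps. If one knows only that $c$ is bounded, then $\|w-y\|\ge\lambda\varepsilon$ guarantees a cut of depth of order $\varepsilon^2$, and the usual Fejér argument gives $O(\varepsilon^{-4})$ iterations.

This raises the question whether the one-sided modulus can replace the two-sided one in the complexity theory. We show that it can, up to logarithms, for every feasible set. The assumptions are that (VIP) is solvable and that, on a uniform neighborhood of $C$, the operator is pseudomonotone, is bounded on bounded sets and satisfies (1.1).

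The main step is a regularity theorem for such operators (Theorem 2.1). In the one-sided Lipschitz case, and at a point $x\in C$ with $Mx\neq0$, it says that the direction of $M$ is log-Lipschitz along the hyperplane orthogonal to $Mx$ and almost $\frac12$-Hölder across it. The exponent $\frac12$ cannot be improved, and by itself it would again lead to $\varepsilon^{-4}$. We therefore design a method whose consecutive trial points stay close to these hyperplanes.

Theorem 2.1 has two precursors. The first is the principle behind Korn's inequality, that two-sided control of the strain of a vector field controls its rotation up to a logarithm; see John [15] and Reimann [16]. The second is the rigidity of maps $M$ for which both $M$ and $-M$ are pseudomonotone, due to Bianchi, Hadjisavvas and Schaible [17]. In our setting the strain is bounded only from above, and the lower bound is replaced by the sign condition (ii).

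The bilevel analysis uses two known results.

**Lemma 1.1** ([14]). *Let $F:\mathcal H\to\mathcal H$ be $\beta$-strongly monotone and $L_F$-Lipschitz, let $0<\gamma<2\beta/L_F^2$, and put $\eta=1-\sqrt{1-\gamma(2\beta-\gamma L_F^2)}\in(0,1]$. For every $\alpha\in(0,1]$, the map $I-\alpha\gamma F$ is $(1-\alpha\eta)$-Lipschitz.*

**Lemma 1.2** ([18]). *Let $a_k\ge0$ and $a_{k+1}\le(1-s_k)a_k+s_kq_k$, where $s_k\in(0,1)$, $\sum_k s_k=\infty$ and $\limsup_k q_k\le0$. Then $a_k\to0$.*

## 2. The algorithms and their convergence analysis

We use the following assumptions.

(A1) For some $R>0$, the operator $M$ is defined and pseudomonotone on $U:=\{x:\operatorname{dist}(x,C)\le R\}$.

(A2) $M$ is bounded on bounded subsets of $U$ and has a one-sided modulus $\omega$ on $U$.

(A3) $\Omega\neq\emptyset$.

An operator that is pseudomonotone and uniformly continuous on $\mathcal H$, as in [13], satisfies (A1) and (A2) for every $R$.

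We write $\widehat Mx:=Mx/\|Mx\|$, with $\widehat Mx:=0$ if $Mx=0$. For $G>0$ define
$$\kappa_G(\rho):=\frac{G\rho}{R}+\sum_{j=0}^\infty2^{-j}\,\omega\big(\min\{2^j\rho,R\}\big).\tag{2.1}$$
The series converges uniformly, so $\kappa_G$ is a modulus. For $0<\rho\le R$ we have $\kappa_G(\rho)\ge2\omega(\rho)$ and
$$\kappa_G(\rho)\le\frac{G\rho}{R}+\begin{cases}\ell\rho\,\big(3+\log_2(R/\rho)\big),&\text{if }\omega(t)=\ell t,\\[2pt] \ell\rho^\nu/(1-2^{\nu-1}),&\text{if }\omega(t)=\ell t^\nu,\ 0<\nu<1.\end{cases}\tag{2.2}$$

### 2.1. A Korn-type inequality for pseudomonotone operators

We begin with the behavior of $M$ on the hyperplane through $x$ orthogonal to $Mx$.

**Lemma 2.1.** *Assume (A1) and (A2). Let $x\in C$ with $Mx\neq0$, and suppose that $\|M\cdot\|\le G$ on $B(x,R)$. Put $a=\widehat Mx$ and let $P$ be the orthogonal projection onto $a^\perp$. If $\langle a,v-x\rangle=0$ and $\|v-x\|\le\rho$, where $0<\rho\le R$, then*
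$$\|PMv\|\le5\kappa_G(\rho),\qquad\langle Mv,a\rangle\ge-4\kappa_G(\rho).$$
*Consequently,*
$$\langle Mv,d\rangle\ge-7\kappa_G(\rho)\|d\|\quad\text{whenever }\langle a,d\rangle\ge0.\tag{2.3}$$

**Proof.** Translate so that $x=0$, and write $\kappa=\kappa_G$. By pseudomonotonicity,
$$\langle Mu,u\rangle\ge0\quad\text{whenever }\|u\|\le R\text{ and }\langle a,u\rangle\ge0.\tag{2.4}$$

*The tangential component.* Let $g(\rho)=\sup\{\|PMv\|:v\perp a,\ \|v\|\le\rho\}$, and suppose that $2\rho\le R$. Given such a $v$ with $PMv\ne0$, take $u=-2\rho\,PMv/\|PMv\|$. By (2.4) and (1.1),
$$2\rho\|PMv\|-\rho\,g(2\rho)\le-\langle Mv,u\rangle-\langle Mu,v\rangle\le\langle Mv-Mu,v-u\rangle\le3\rho\,\omega(3\rho)\le9\rho\,\omega(\rho).$$
Thus $g(\rho)\le\frac12g(2\rho)+\frac92\omega(\rho)$. Now let $\rho\le R$ be arbitrary, and let $J$ be the largest integer with $2^J\rho\le R$, so that $2^{-J}<2\rho/R$. Iterating gives
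$$g(\rho)\le2^{-J}G+\frac92\sum_{j<J}2^{-j}\omega(2^j\rho)\le5\kappa(\rho).$$

*The normal component.* Let $s=\|v\|$. We may assume that $s>0$ and $-\langle Mv,a\rangle\ge\omega(s)$, since otherwise the bound is immediate. Let $d_0,d_1,\dots$ run periodically through the four unit vectors $v/s,\ a,\ -v/s,\ -a$. Let $J$ now be the largest integer with $2^Js\le R$, and for $0\le j\le J$ put
$$s_j=2^js,\qquad p_j=s_jd_j,\qquad T_j=-\langle Mp_j,d_{j+1}\rangle.$$
Then $p_0=v$ and $T_0=-\langle Mv,a\rangle$. Set $\delta_j=2^{-j}$ if $j\equiv3\pmod4$, and $\delta_j=0$ otherwise. We claim that
$$\langle Mp_j,p_j\rangle\ge-\delta_js_jT_j.\tag{2.5}$$
For $j\not\equiv3$ this is (2.4). For $j\equiv3$, use $\langle Mv,v\rangle=\langle Mv-M0,v\rangle\le s\,\omega(s)$ to get
$$\langle Mv,p_j-v\rangle=s_jT_0-\langle Mv,v\rangle\ge0.$$
Pseudomonotonicity then gives $\langle Mp_j,p_j\rangle\ge\langle Mp_j,v\rangle=-sT_j$, which is (2.5).

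For $j<J$ we have $\langle Mp_j,p_{j+1}\rangle=-2s_jT_j$, $\langle Mp_{j+1},p_j\rangle=s_jT_{j+1}$ and $\|p_j-p_{j+1}\|=\sqrt5\,s_j$. Applying (1.1) to $p_j$ and $p_{j+1}$, using (2.5) and dividing by $s_j$, we obtain
$$(2-\delta_j)T_j\le(1+2\delta_{j+1})T_{j+1}+5\omega(s_j).$$
Hence
$$T_j\le q_j\Big(\frac12T_{j+1}+\frac52\omega(s_j)\Big),\qquad q_j:=\frac{1+2\delta_{j+1}}{1-\delta_j/2}\ge1.$$
Moreover, $\prod_{j\ge0}q_j\le\exp(3\sum_{j\ge0}\delta_j)=e^{2/5}<\frac32$ and $T_J\le G$. Therefore
$$T_0\le\frac32\Big(2^{-J}G+\frac52\sum_{j<J}2^{-j}\omega(s_j)\Big)\le4\kappa(s)\le4\kappa(\rho).$$

Finally, (2.3) follows by splitting $d$ along $a^\perp$ and $a$, since $5^2+4^2<7^2$. □

**Theorem 2.1.** *Assume (A1) and (A2). Let $x\in C$, and suppose that $\|M\cdot\|\le G$ on $B(x,R)$. Then, for all $y\in U$ and all $\rho>0$ with $\|x-y\|\le\rho$,*
$$\|Mx\|\,\|\widehat Mx-\widehat My\|\le150\left(\kappa_G(\rho)+\frac{|\langle Mx,x-y\rangle|}{\rho}\right).\tag{2.6}$$

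**Proof.** We may assume that $x=0$ and $m:=\|Mx\|>0$. Let $a$, $P$ and $\kappa$ be as above, and put
$$h=\langle a,y\rangle,\qquad\sigma=\frac{\kappa(\rho)}m+\frac{|h|}\rho,\qquad t=75\sigma\rho>0.$$
We must show that $\|a-\widehat My\|\le150\sigma$. This is trivial if $75\sigma\ge1$, so let $75\sigma<1$. Then $t<\rho$ and $|h|\le t/75$. Also $\rho/R\le\kappa(\rho)/G\le\sigma$, so $3\rho<R$.

Fix $e\perp a$ with $\|e\|\le1$, and define
$$u=y+\rho e-ta,\qquad v=2Py+\frac{2h}{t}\rho e.$$
Then $v\perp a$, and direct computation gives
$$v-u=Py-\Big(1-\frac{2h}t\Big)\rho e+(t-h)a,\qquad v-2u=2\Big(1-\frac ht\Big)(y-u).\tag{2.7}$$
Each of $u$, $v$ and $v-u$ has norm at most $3\rho$. Applying (1.1) to the pair $0,u$ yields
$$\langle Mu,-u\rangle\ge\langle M0,-u\rangle-9\rho\,\omega(\rho)=m(t-h)-9\rho\,\omega(\rho).$$
Next apply (1.1) to the pair $v,u$. Since $\langle a,v-u\rangle=t-h>0$, we can use (2.3) with radius $3\rho$:
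$$\langle Mu,v-u\rangle\ge\langle Mv,v-u\rangle-9\rho\,\omega(\rho)\ge-63\rho\,\kappa(\rho)-9\rho\,\omega(\rho).$$
Add the two estimates. Because $2\omega(\rho)\le\kappa(\rho)$ and $mt=75(\rho\kappa(\rho)+m|h|)$,
$$\langle Mu,v-2u\rangle\ge m(t-|h|)-72\rho\,\kappa(\rho)>0.$$
By (2.7), this means that $\langle Mu,y-u\rangle>0$. Then (1.2) gives $\langle My,y-u\rangle>0$, that is,
$$t\langle My,a\rangle>\rho\langle My,e\rangle.$$
Since $e$ was arbitrary, $\langle My,a\rangle>0$ and $\|PMy\|\le(t/\rho)\langle My,a\rangle$. The angle $\varphi$ between $My$ and $a$ is therefore acute, and $\|a-\widehat My\|\le\varphi\le\tan\varphi\le75\sigma$. □

**Remark 2.1.** Letting first $y\to x$ and then $\rho\to0$ in (2.6) shows that $\widehat M:U\to\mathcal H$ is continuous at every $x\in C$ with $Mx\ne0$.

Suppose that $\omega(t)=\ell t$ and $d=\|x-y\|\to0$. The choice $\rho=\sqrt{d/\log(1/d)}$ bounds the left side of (2.6) by $O(\sqrt{d\log(1/d)})$. If $\langle Mx,x-y\rangle=0$, the choice $\rho=d$ gives $O(d\log(1/d))$.

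### 2.2. Algorithm for variational inequalities

Our first scheme works at a prescribed length scale $r$. A *call* means one projection onto $C$ together with one evaluation of $M$.

---

**Algorithm 2.1** Normalized projection and contraction method for (VIP).

**Initialization:** Given $x\in\mathcal H$ and $r\in(0,R]$, put $w_0=y_0=P_Cx$, $t_0=r$ and $n=0$.

**Step 1.** Compute
$$y_{n+1}=P_C(w_n-t_n\widehat My_n),$$
$$d_n=w_n-y_{n+1},\qquad e_n=t_n(\widehat My_{n+1}-\widehat My_n),\qquad c_n=d_n+e_n.$$

**Step 2.** If $t_n\ge R$ or $\|e_n\|>r/8$, stop and return $(z,u)=(w_n,y_n)$.

**Step 3.** If $\|d_n\|<r/4$, make a *null step*: $w_{n+1}=w_n$ and $t_{n+1}=2t_n$. Otherwise make a *contraction step*:
$$w_{n+1}=w_n-\chi_nc_n,\qquad\chi_n=\frac{\langle d_n,c_n\rangle}{\|c_n\|^2},\qquad t_{n+1}=\frac{t_n}2.$$

Increase $n$ by one and return to Step 1.

---

**Remark 2.2.** Some features of the method should be noted.

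- It uses neither $\omega$ nor a bound on $M$, and it evaluates $M$ only on $C$. The neighborhood $U$ enters only through the analysis and the cap $R$.
- The contraction step comes from [4,5], and the reuse of the previous evaluation comes from [2]. Normalized directions and null steps are familiar from nonsmooth optimization and combined relaxation methods [19].
- There is no backtracking. An abrupt change of direction ends the run, because by Theorem 2.1 it can occur only at a point with small residual.

For $y\in C$, let $\tau(y)=\operatorname{dist}(0,\widehat My+N_C(y))$. Since $N_C(y)$ is a cone, $\operatorname{res}(y)=\|My\|\,\tau(y)$.

**Lemma 2.2.** *For every index $n$ reached by Algorithm 2.1,*
$$\|w_n-y_n\|\le\frac r4,\qquad t_n\tau(y_n)\le r,\tag{2.8}$$
$$\|y_{n+1}-y_n\|\le\frac{5r}4,\qquad t_n\,|\langle\widehat My_n,y_n-y_{n+1}\rangle|\le\frac{5r^2}4.\tag{2.9}$$
*Every contraction step is well defined and satisfies $\chi_n>0$ and $\|w_{n+1}-w_n\|^2\ge3r^2/64$.*

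**Proof.** Since $\tau\le1$, (2.8) holds for $n=0$. Assume that it holds for $n$. Choose $\xi\in N_C(y_n)$ such that $b=t_n\widehat My_n+\xi$ has norm at most $r$. Then $y_n=P_C(y_n+\xi)$ and $y_{n+1}=P_C(w_n-b+\xi)$, so
$$\|y_{n+1}-y_n\|\le\|w_n-y_n-b\|\le5r/4.$$
From $\langle\xi,y_n-y_{n+1}\rangle\ge0$ we get
$$t_n\langle\widehat My_n,y_n-y_{n+1}\rangle\le\langle b,y_n-y_{n+1}\rangle\le5r^2/4.$$
In the other direction, the projection inequality for $y_{n+1}$ gives
$$t_n\langle\widehat My_n,y_n-y_{n+1}\rangle\ge\langle w_n-y_{n+1},y_n-y_{n+1}\rangle\ge\langle w_n-y_n,y_n-y_{n+1}\rangle\ge-5r^2/16.$$
This proves (2.9), and it also shows that $\|d_n\|\le3r/2$.

Suppose that the method does not stop at $n$, so that $\|e_n\|\le r/8$. We have
$$c_n=t_n\widehat My_{n+1}+(w_n-t_n\widehat My_n-y_{n+1})\in t_n\widehat My_{n+1}+N_C(y_{n+1}),\tag{2.10}$$
and hence $t_n\tau(y_{n+1})\le\|c_n\|$. In a null step, $\|d_n\|<r/4$ and $\|c_n\|\le3r/8$, which gives (2.8) for $n+1$.

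In a contraction step, $\|c_n\|\le2r$, so $t_{n+1}\tau(y_{n+1})\le r$. Also $\|e_n\|\le\|d_n\|/2$, so $\langle d_n,c_n\rangle>0$. The vector $\chi_nc_n$ is the orthogonal projection of $d_n$ onto the line $\mathbb Rc_n$. Therefore
$$\|w_{n+1}-y_{n+1}\|=\|d_n-\chi_nc_n\|\le\|d_n-c_n\|\le r/8,$$
and
$$\|w_{n+1}-w_n\|^2=\|d_n\|^2-\|d_n-\chi_nc_n\|^2\ge\frac{r^2}{16}-\frac{r^2}{64}=\frac{3r^2}{64}.$$
This completes the induction. □

**Lemma 2.3.** *Assume (A1)–(A3). Algorithm 2.1 terminates with $u\in C$ and $\|z-u\|\le r/4$. For every $p\in\Omega$ the following hold.*

(i) *$\|z-p\|\le\|x-p\|$, and the number of calls is at most*
$$43\,\frac{\|x-p\|^2-\|z-p\|^2}{r^2}+\log_2\frac Rr+3.$$

(ii) *If $\|x-p\|\le D$ and $\|M\cdot\|\le G$ on $U\cap B(p,D+2R)$, then $\operatorname{res}(u)\le A\,\kappa_G(r)$, where $A=7.2\cdot10^6$.*

**Proof.** (i) By pseudomonotonicity, $\langle My_{n+1},p-y_{n+1}\rangle\le0$. So (2.10) places $p$ in the half-space $\{v:\langle c_n,v-y_{n+1}\rangle\le0\}$. A contraction step projects $w_n$ onto this half-space, and Lemma 2.2 yields
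$$\|w_{n+1}-p\|^2\le\|w_n-p\|^2-3r^2/64.$$
Null steps do not move $w_n$, and $\|w_0-p\|\le\|x-p\|$.

Suppose that index $n$ is reached after $i$ contraction steps and $j$ null steps. Then
$$i\le\frac{64}{3r^2}\big(\|x-p\|^2-\|w_n-p\|^2\big),\qquad2^{j-i}r=t_n<2R.$$
Hence $n=i+j\le2i+\log_2(R/r)+1$, so the method terminates. A run that stops at index $n$ uses $n+2$ calls, which proves (i). The bound on $\|z-u\|$ is part of (2.8).

(ii) Let $n$ be the final index and put $m=\|My_n\|$. We may assume that $m>0$. By (i) and (2.8), $B(y_n,R)\subset U\cap B(p,D+2R)$ and
$$\operatorname{res}(y_n)\le mr/t_n.\tag{2.11}$$
If $t_n\ge R$, this is at most $Gr/R\le\kappa_G(r)$.

Otherwise $\|e_n\|>r/8$. Apply Theorem 2.1 to the points $y_n,y_{n+1}$ with $\rho=3000r$, and use (2.9):
$$\frac r8<\|e_n\|\le150\Big(\frac{t_n\kappa_G(\rho)}m+\frac{5r^2}{4\rho}\Big)=\frac{150\,t_n\kappa_G(\rho)}m+\frac r{16}.$$
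Thus $mr/t_n\le2400\,\kappa_G(3000r)\le A\,\kappa_G(r)$, and (2.11) finishes the proof. □

Running the method at decreasing scales gives our main complexity result.

**Theorem 2.2.** *Assume (A1)–(A3). Let $z_0\in\mathcal H$, and for $k\ge1$ let $(z_k,u_k)$ be the output of Algorithm 2.1 with input $x=z_{k-1}$ and $r=r_k:=2^{-k}R$. Let $p\in\Omega$ and $D=\|z_0-p\|$, and suppose that $\|M\cdot\|\le G$ on $U\cap B(p,D+2R)$. Then $u_k\in C$,*
$$\operatorname{res}(u_k)\le A\,\kappa_G(r_k),$$
*and the first $k$ runs together use at most $43D^2/r_k^2+k(k+7)/2$ calls.*

*In particular, as $\varepsilon\to0$, the number of calls made before a point with residual at most $\varepsilon$ is returned is*
$$O\big(\varepsilon^{-2}\log^2(1/\varepsilon)\big)\ \text{ if }\omega(t)=\ell t,\qquad O\big(\varepsilon^{-2/\nu}\big)\ \text{ if }\omega(t)=\ell t^\nu,\ 0<\nu<1.$$
*The implied constants depend only on $\ell$, $\nu$, $G$, $R$ and $D$.*

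**Proof.** By Lemma 2.3(i), $\|z_k-p\|$ is nonincreasing, so Lemma 2.3(ii) applies to every run. For $j\le k$, run $j$ uses at most
$$43r_k^{-2}\big(\|z_{j-1}-p\|^2-\|z_j-p\|^2\big)+j+3$$
calls. Summing over $j$ gives the stated total, which is $O(4^k)$.

By (2.2), $\kappa_G(r_k)=O(k2^{-k})$ in the first case and $\kappa_G(r_k)=O(2^{-\nu k})$ in the second. The least $k$ with $A\kappa_G(r_k)\le\varepsilon$ therefore satisfies $2^k=O(\varepsilon^{-1}\log(1/\varepsilon))$ and $2^k=O(\varepsilon^{-1/\nu})$, respectively. □

The same runs adapt to an error bound without knowing it.

**Corollary 2.1.** *In Theorem 2.2, let $\omega(t)=\ell t$, and suppose that $\operatorname{dist}(y,\Omega)\le b\operatorname{res}(y)$ on $C\cap B(p,D+R)$ for some $b>0$. Then $O(\log^3(1/\varepsilon))$ calls suffice to obtain $\operatorname{res}(u_k)\le\varepsilon$.*

**Proof.** We have $\operatorname{dist}(z_k,\Omega)\le bA\kappa_G(r_k)+r_k/4=O(kr_k)$. Lemma 2.3(i) holds for every point of $\Omega$, so run $k+1$ uses $O(k^2)$ calls. Only $O(\log(1/\varepsilon))$ runs are needed. □

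### 2.3. Algorithm for bilevel variational inequalities

We now add two assumptions, both of which are also made in [13].

(A4) $F:\mathcal H\to\mathcal H$ is $\beta$-strongly monotone and $L_F$-Lipschitz.

(A5) If $u_k\in C$ and $u_k\rightharpoonup u$, then $\|Mu\|\le\liminf_k\|Mu_k\|$.

---

**Algorithm 2.2** Hybrid normalized projection and contraction method for (BVIP).

**Initialization:** Take $x_1\in\mathcal H$ and $\gamma\in(0,2\beta/L_F^2)$. With $\eta$ as in Lemma 1.1, let $\alpha_k=1/(1+\eta k)$. Put $k=1$.

**Step 1.** Let $(z_k,u_k)$ be the output of Algorithm 2.1 with input $x=x_k$ and $r=R/\sqrt k$.

**Step 2.** Compute $x_{k+1}=z_k-\alpha_k\gamma Fz_k$.

Increase $k$ by one and return to Step 1.

---

The next lemma follows the standard argument for continuous operators, with Theorem 2.1 in place of continuity.

**Lemma 2.4.** *Under (A1) and (A2), the set $\Omega$ is closed and convex. If also (A5) holds, $u_k\in C$, $u_k\rightharpoonup u$ and $\operatorname{res}(u_k)\to0$, then $u\in\Omega$.*

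**Proof.** We first show that
$$\Omega=\{p\in C:\langle My,y-p\rangle\ge0\ \ \forall y\in C\},\tag{2.12}$$
which gives the first claim. The inclusion $\subset$ follows from pseudomonotonicity. Conversely, let $p$ belong to the right side, let $y\in C$, and put $y_s=p+s(y-p)$ for $0<s\le1$. By (1.1),
$$\langle Mp,y-p\rangle\ge\langle My_s,y-p\rangle-\omega(s\|y-p\|)\|y-p\|\ge-\omega(s\|y-p\|)\|y-p\|.$$
Letting $s\to0$ shows that $p\in\Omega$.

For the second claim, note that $u\in C$. If $Mu=0$, we are done. Otherwise (A5) gives $\liminf_k\|Mu_k\|>0$, so $\tau(u_k)\to0$. Fix $y\in C$ with $My\ne0$, and put
$$\delta_k=\tau(u_k)\|y-u_k\|\to0,\qquad v_k=y+\delta_k\widehat Mu_k.$$
The definition of $\tau$ gives $\langle\widehat Mu_k,y-u_k\rangle\ge-\delta_k$. Hence, for large $k$, we have $v_k\in U$ and $\langle Mu_k,v_k-u_k\rangle\ge0$. By pseudomonotonicity, $\langle\widehat Mv_k,v_k-u_k\rangle\ge0$.

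By Remark 2.1, $\widehat Mv_k\to\widehat My$ in norm, so $\langle My,y-u\rangle\ge0$. This inequality is trivial when $My=0$. Thus $u\in\Omega$ by (2.12). □

**Theorem 2.3.** *Assume (A1)–(A5), and let $x^*$ be the unique solution of (BVIP). Put $D=\max\{\|x_1-x^*\|,\gamma\|Fx^*\|/\eta\}$, and suppose that $\|M\cdot\|\le G$ on $U\cap B(x^*,D+2R)$. Algorithm 2.2 has the following properties.*

(i) *$\operatorname{res}(u_k)\le A\,\kappa_G(R/\sqrt k)$ for every $k$, and the first $K\ge2$ iterations use $O(K\log K)$ calls.*

(ii) *The averages $\bar x_K=\frac1K\sum_{k=1}^Kx_{k+1}$ satisfy $\langle Fp,\bar x_K-p\rangle\le\|x_1-p\|^2/(2\gamma K)$ for every $p\in\Omega$.*

(iii) *The sequences $\{x_k\}$ and $\{u_k\}$ converge to $x^*$ in norm.*

**Proof.** The point $x^*$ exists and is unique by (A3), (A4) and Lemma 2.4. For $p\in\Omega$, write
$$x_{k+1}-p=(I-\alpha_k\gamma F)z_k-(I-\alpha_k\gamma F)p-\alpha_k\gamma Fp.$$
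Lemmas 1.1 and 2.3 give
$$\|x_{k+1}-p\|\le(1-\alpha_k\eta)\|x_k-p\|+\alpha_k\gamma\|Fp\|.$$
By induction, $\|z_k-x^*\|\le\|x_k-x^*\|\le D$ for all $k$. The same decomposition and the inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ yield
$$\|x_{k+1}-p\|^2\le(1-\alpha_k\eta)\|z_k-p\|^2+2\alpha_k\gamma\langle Fp,p-x_{k+1}\rangle.\tag{2.13}$$

(i) The residual bound is Lemma 2.3(ii). Let $\Delta_k=\|x_k-x^*\|^2-\|z_k-x^*\|^2\ge0$. By (2.13),
$$\sum_{k=1}^K\Delta_k\le D^2+2\gamma D\|Fx^*\|\sum_{k=1}^K\alpha_k=O(\log K).$$
By Lemma 2.3(i), the total number of calls is at most
$$\frac{43K}{R^2}\sum_{k=1}^K\Delta_k+K\Big(3+\frac12\log_2K\Big)=O(K\log K).$$

(ii) In (2.13), bound $\|z_k-p\|$ by $\|x_k-p\|$ and divide by $\alpha_k$. Since $(1-\alpha_k\eta)/\alpha_k=1/\alpha_{k-1}$, where $\alpha_0=1$, we get
$$2\gamma\langle Fp,x_{k+1}-p\rangle\le\frac{\|x_k-p\|^2}{\alpha_{k-1}}-\frac{\|x_{k+1}-p\|^2}{\alpha_k}.$$
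Summing over $k\le K$ proves (ii).

(iii) By (i) and Lemma 2.4, every weak cluster point of the bounded sequence $\{u_k\}$ lies in $\Omega$. Furthermore,
$$\|x_{k+1}-u_k\|\le\alpha_k\gamma\|Fz_k\|+\frac R{4\sqrt k}\to0.$$
Since $x^*$ solves (BVIP), it follows that $\limsup_k\langle Fx^*,x^*-x_{k+1}\rangle\le0$. Now use (2.13) with $p=x^*$ and $\|z_k-x^*\|\le\|x_k-x^*\|$. Lemma 1.2 with $s_k=\alpha_k\eta$ gives $x_k\to x^*$, and hence $u_k\to x^*$. □

**Remark 2.3.** We compare these results with earlier ones.

(i) Theorem 2.3 applies to every problem covered by [13, Theorem 2.2]. It removes the continuity assumption, supplies a rate, and counts all projections, including those spent on adapting the step size.

(ii) Theorem 2.2 attains the exponents of Dang and Lan [10], with $\nu$ now taken from the one-sided modulus. Their analysis needs only $\langle My,y-p\rangle\ge0$ for $y\in C$ and $p\in\Omega$. Ours also uses pseudomonotonicity between points that are not solutions, including points outside $C$.

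(iii) The order of complexity does not suffer when $M$ has a two-sided modulus $\omega_2$ on $C$. Since $\|Mx\|\,\|\widehat Mx-\widehat My\|\le2\|Mx-My\|$, the stopping test together with (2.9) and (2.11) gives $\operatorname{res}(u)\le\max\{Gr/R,\,20\,\omega_2(r)\}$. For Lipschitz operators, the runs of Theorem 2.2 therefore need $O(\varepsilon^{-2})$ calls, with no logarithm.

## 3. Theoretical examples

The first example separates the two moduli. The other two show that both the anisotropy and the logarithm in Theorem 2.1 are necessary.

**Example 3.1.** Let $f:\mathcal H\to\mathbb R$ be convex with an $\ell$-Lipschitz gradient, let $g:\mathbb R\to(0,1]$ be nonincreasing, and put $Mx=g(f(x))\nabla f(x)$. As a positive multiple of a monotone operator, $M$ is pseudomonotone. A primitive $\Phi$ of $g$ is concave, so
$$\Phi(f(y))-\Phi(f(x))\le g(f(x))\big(f(y)-f(x)\big)\le\langle Mx,y-x\rangle+\frac\ell2\|y-x\|^2.$$
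Adding the same inequality with $x$ and $y$ exchanged gives (1.1) with $\omega(t)=\ell t$. Depending on $g$, the operator $M$ can be discontinuous, or continuous without being Hölder continuous of any order.

**Example 3.2.** In Example 3.1 the irregularity disappears after a positive rescaling. In general it does not. On $\mathbb R^2$ define
$$M(s,t)=(1+c)(2cs,1),\qquad c=c(s,t)=\begin{cases}0,&t\ge0,\\-t/s^2,&-s^2<t<0,\\1,&\text{otherwise.}\end{cases}$$

*Pseudomonotonicity.* To $x=(s,t)$ attach the convex set
$$K_x=\{(s',t'):t'+c(x)s'^2\le t+c(x)s^2\}.$$
Its boundary is smooth and contains $x$, and $Mx$ is an outer normal there. Any two of these sets are nested.

Let $\langle Mx,y-x\rangle\ge0$. If $K_x\subset K_y$, then $x\in K_y$, so $\langle My,y-x\rangle\ge0$. If $K_y\subset K_x$, then $y$ lies on the tangent line to $K_x$ at $x$, and this line supports $K_y$ at $y$. Hence $My$ is parallel to $Mx$, and $\langle My,y-x\rangle=0$.

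*The one-sided bound.* In the region $-s^2<t<0$, the quadratic form of the Jacobian at a vector $(a,b)$ equals
$$(1+c)(1+3c)a^2-\big((1+3c)a+b/s\big)^2\le8a^2.$$
In the regions $t>0$ and $t<-s^2$ it equals $0$ and $4a^2$, respectively. The operator is locally Lipschitz away from the origin, so integration gives (1.1) with $\omega(t)=8t$ along every segment that avoids the origin. The remaining pairs follow by approximation, where the origin is approached from the upper half-plane.

*Sharpness.* For $x=(s,0)$ and $y=(s,-s^2)$ with $s\downarrow0$,
$$\|x-y\|=\langle Mx,x-y\rangle=s^2,\qquad\|\widehat Mx-\widehat My\|\sim2s.$$
Thus the second term of (2.6) cannot be dropped, and the exponent $\frac12$ in Remark 2.1 is optimal.

If $gM$ is $\nu$-Hölder continuous near the origin for some positive function $g$, then so is $\widehat M$, and therefore $\nu\le\frac12$. Hence the bound of [10], applied to any positive rescaling of $M$ on a neighborhood of the origin, is no better than $O(\varepsilon^{-4})$. Theorem 2.2 gives $O(\varepsilon^{-2}\log^2(1/\varepsilon))$.

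**Example 3.3.** Let $Q$ be the rotation of $\mathbb R^2$ through a right angle. On $\mathbb R^2\times\mathbb R$ put
$$M(z,h)=\big(z+\log^+(1/\|z\|)\,Qz,\ 1\big),\qquad M(0,h)=(0,1).$$
Wherever the first component is differentiable in $z$, the symmetric part of its Jacobian has eigenvalues in $[\frac12,\frac32]$. So $M$ is monotone and one-sided Lipschitz with $\ell=\frac32$. It is also uniformly continuous.

For $x=0$ and $y=(z,0)$ with $z\to0$,
$$\langle Mx,x-y\rangle=0,\qquad\|\widehat Mx-\widehat My\|\sim\|z\|\log(1/\|z\|).$$
This classical logarithmic spiral shows that the logarithm in $\kappa_G$ cannot be removed from Theorem 2.1.

## 4. Conclusions

We considered operators that are pseudomonotone, are bounded on bounded sets and have a one-sided modulus on a uniform neighborhood of the feasible set. For these operators, the one-sided modulus controls the direction field through the dimension-free inequality (2.6). As a result, solvable constrained problems with a one-sided Lipschitz or Hölder bound can be solved, without continuity, at the rates known under the corresponding two-sided bound, with a squared logarithm lost in the Lipschitz case. Under (A4) and (A5), the bilevel problem is solved in norm, and the residual rate loses one further logarithm.

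The numerical constants have not been optimized, and no lower complexity bound is claimed. In particular, Example 3.3 shows that the logarithm is necessary in the inequality, but not that its square is necessary in Theorem 2.2. Our proof also leaves open the case in which pseudomonotonicity holds only on $C$.
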